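# Clustering under Stability of Large Subsets: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balcan, Blum and Vempala showed that if large subsets of the target clusters are stable with respect to a similarity function, then one can compute a small tree having a pruning close to the target. Their proof generates approximate clusters, filters them into an approximate hierarchy, and then repairs that hierarchy. We give a proof with two short lemmas and no repair step. The first lemma shows that every big target cluster can be listed exactly. The second shows that a target cluster wins a simple comparison against every big set that crosses it. The proof works under a weaker hypothesis and removes a factor of $k$, the number of clusters, from the exponent of the running time. We also give a direct proof, without regularity, of their theorem that sampling preserves stability.

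**Keywords:** Clustering, Similarity Functions, Hierarchical Clustering, Stability, Sample Complexity.

## 1 Introduction

A similarity function can be consistent with several very different clusterings of the same data. Balcan, Blum and Vempala [2008] therefore proposed that an algorithm should output a tree, and be judged by the pruning of that tree closest to the unknown target. They then asked which relations between the similarity function and the target make this task possible. We refer to the full version of their paper as BBV, and use its numbering.

BBV study many such relations and do not designate a single main theorem. We take it to be Theorem 5.7, which has their longest proof and for which they develop their method of generating and testing candidate clusters. It concerns *strong stability of large subsets*. Roughly, a piece of a cluster must prefer the rest of its own cluster to a piece of another cluster by a gap $\gamma$, whenever the two pieces together make up an $s$ fraction of the data. The theorem says that if $s=O(\epsilon^2\gamma/k^2)$, then with probability $1-\delta$ one can find a tree of size $O(k/\epsilon)$ having a pruning of error at most $\epsilon$.

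The other natural choice is Theorem 7.3, the regularity-based result highlighted in their abstract. We reprove it as well, by a separate argument.

### 1.1 Perspective

Most of the work in BBV's proof of Theorem 5.7 arises because the candidates only approximate the target clusters. The pairwise test must be shown to tolerate the errors (their Lemma 5.6). The survivors are only approximately nested or disjoint, so a recursive procedure turns them into a tree (their Algorithm 5). Its losses and the size of the result must then be bounded (their Theorem 5.5 and Lemma 5.8).

Two observations remove these steps. First, stability can be applied to a cluster *with one point deleted*. This shows that a big cluster $C$ is exactly the set of points to which $C$ has high average similarity, with a margin. Thus one more thresholding step turns an approximation of $C$ into $C$ itself. Second, the test remains sound however small the overlap of two candidates is, because the size condition counts both pieces. We can therefore test every crossing pair, and the survivors already form a hierarchy.

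### 1.2 Our Results

- We prove Theorem 5.7 of BBV under the weaker assumption $s\le\epsilon\gamma/(4k^2)$ (Theorem 3.1). As in BBV, the similarity function may be asymmetric and the clusters may have any sizes. The number of candidates falls from $k^{O(k\gamma^{-2}\log(1/\epsilon)\log(k/(\epsilon\gamma\delta)))}$ to $(k/\epsilon)^{O(\gamma^{-2}\log(k/(\epsilon\gamma)))}\ln(k/\delta)$. The only outside tools are the inequalities of Hoeffding and Markov.

- We prove Theorem 7.3 of BBV with a sample of size $O(\gamma^{-4}\log(2/\delta))$, in place of their $\tilde O(\gamma^{-12})$ (Theorem 4.1).

- As a by-product, we obtain a deterministic polynomial-time algorithm when $s\le\epsilon\gamma^2/(800k^2)$ (Appendix A).

### 1.3 Related Work

**Stable clusters:** The only earlier proofs of the main theorem that we know are those in the two versions of BBV. Guessing a sample from a cluster, and comparing two candidates through their intersection, are both their ideas. Bryant and Berry [2001] studied related notions of stability without a size threshold. Balcan, Liang and Gupta [2014] gave a simpler algorithm for a different property from BBV, $\nu$-strict separation.

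**Self-determined communities:** Thresholding twice, first against a sample and then against the resulting set, is the purification procedure of Balcan, Borgs, Braverman, Chayes and Teng [2013]. They use it to list overlapping communities. Our contribution is to see that stability of large subsets supplies the margin this procedure needs, and to combine it with a test that is valid for all crossing pairs.

**Sampling dense cut problems:** BBV derive Theorem 7.3 from the cut decomposition of Frieze and Kannan [1999] and two sampling theorems of Alon *et al.* [2003]. We use instead an estimate for the maximum cut of a random subgraph (Lemma 4.2). Estimates of this order were recently proved by Bender and Krauthgamer [2026], Bei and Wu [2026], and He [2026], so the estimate itself is not new. All three use symmetrization and contraction, and our use of these tools is essentially that of Bender and Krauthgamer. To compare the two optima, they use a minimax argument, a support-function comparison and spectral truncation, respectively. We replace this step by a one-line recursion based on greedy insertion in random order, an idea of Mathieu and Schudy [2008].

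## 2 Definitions and Preliminaries

Let $S$ be a set of $n$ points, partitioned into unknown *target clusters* $C_1,\dots,C_k$, where $k\ge2$ and clusters may be empty. We are given a similarity function $\mathcal K:S\times S\to[-1,1]$, not necessarily symmetric. For nonempty sets or multisets $A,B$, let $\mathcal K(A,B)$ be the average of $\mathcal K(a,b)$ over $a\in A$ and $b\in B$. We write $x$ for $\{x\}$.

**Tree model.** A *tree* has subsets of $S$ as nodes and $S$ as root, and each internal node is partitioned by its children. A *pruning* is a set of nodes that partitions $S$. The *error* of a pruning $P_1,P_2,\dots$ is
$$\min_\sigma\ \frac1n\sum_i|C_i\setminus P_{\sigma(i)}|,$$
where $\sigma$ ranges over permutations. As in BBV, a pruning may have more than $k$ parts, and the shorter list is padded with empty sets.

**Crossing sets.** Sets $C$ and $D$ *cross* if $C\cap D$, $C\setminus D$ and $D\setminus C$ are all nonempty. A family with no crossing pair is *laminar*.

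**Hoeffding's inequality** [Hoeffding, 1963]. An average of $m$ independent random variables, each lying in an interval of length $L$, exceeds its mean by at least $t$ with probability at most $e^{-2mt^2/L^2}$. The same bound holds for the lower tail.

### 2.1 Structure of this paper

Section 3 contains the whole proof of the main theorem. Section 4 treats sampling and is independent of Section 3. Appendix A gives the polynomial-time variant.

## 3 Stability of Large Subsets

The following is Property 9 of BBV.

**Property 1** *We say that $\mathcal K$ has* **$(s,\gamma)$-strong stability of large subsets** *if*
$$\mathcal K(A,C\setminus A)>\mathcal K(A,A')+\gamma$$
*whenever $C\ne C'$ are target clusters, $A\subsetneq C$ and $A'\subseteq C'$ are nonempty, and $|A|+|A'|\ge sn$.*

We assume $0<\gamma\le1$. No gap can exceed $2$, so lowering a larger gap to $1$ affects only constants. The property never involves the similarity of a point to itself, so in this section **we reset $\mathcal K(x,x)=2$ for all $x$**. All values now lie in $[-1,2]$.

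Put $\alpha=\epsilon/k$, and call a set *big* if it has at least $\alpha n$ points. Define
$$\Gamma_\theta(R)=\{z\in S:\mathcal K(R,z)>\theta\},\qquad \Gamma_\theta(\emptyset)=\emptyset,$$
and let
$$m=\left\lceil\frac{41}{\gamma^2}\ln\frac{18}{\alpha\gamma}\right\rceil,\qquad N=\left\lceil\frac{18}{\gamma\alpha^m}\ln\frac k\delta\right\rceil .$$

---

**Algorithm 1** Threshold Twice and Test, Tree Model

Input: $S$, $\mathcal K$, and parameters $k,\epsilon,\gamma,\delta$.

1. Repeat $N$ times. Draw a multiset $R$ of $m$ independent uniform points of $S$, and an independent uniform $\theta\in[-1,2]$. If $\Gamma_\theta(\Gamma_\theta(R))$ is big, add it to the family $\mathcal L$.
2. Simultaneously delete every $C\in\mathcal L$ that is crossed by some $D\in\mathcal L$ with
$$\mathcal K(C\cap D,\,C\setminus D)\le\mathcal K(C\cap D,\,D\setminus C).$$
3. Scan the survivors in order of increasing size. Keep $C$ unless some set $C^\circ\subseteq C$ with $|C\setminus C^\circ|<\alpha n$ has already been kept.
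4. Output $S$ and the kept sets, ordered by inclusion. If an internal node is not covered by its children, make its uncovered points one more child.

---

Step 3 serves only to make the tree small.

**Theorem 3.1** *Let $\epsilon,\delta\in(0,1)$, and suppose that Property 1 holds with $s\le\epsilon\gamma/(4k^2)$. Algorithm 1 runs in time $O(N^2n^2)$ and outputs a tree with at most $4k/\epsilon+2$ nodes. With probability at least $1-\delta$, some pruning of this tree has error at most $\epsilon$.*

*Proof:* Step 2 deletes at least one member of each crossing pair. The survivors are therefore laminar, and the output is a tree. The time bound comes from the at most $N^2$ tests in Step 2.

If $S$ is itself a target cluster, the root is a pruning of error zero, so assume it is not. By Lemma 3.2 below, with probability at least $1-\delta$ every big target cluster $C$ is in $\mathcal L$. By Lemma 3.3 below, $C$ survives Step 2. Hence the tree has a node $C^\circ\subseteq C$, possibly $C$ itself, with $|C\setminus C^\circ|<\alpha n$. These nodes are disjoint, and together with the leaves outside them they form a pruning. Match each big $C$ to $C^\circ$. Every target cluster, big or not, then contributes fewer than $\alpha n$ misplaced points, so the error is at most $k\alpha=\epsilon$.

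To bound the size, consider the forest of kept sets. By Step 3, a set with at most one child has at least $\alpha n$ points lying in no child. These groups of points are disjoint, so there are at most $1/\alpha$ such sets. A forest has no more branching nodes than leaves, so at most $2/\alpha$ sets are kept. Step 4 adds the root and at most one leaf per node, for a total of at most $4/\alpha+2$. ■

**Lemma 3.2** *With probability at least $1-\delta$, every big target cluster $C\ne S$ belongs to $\mathcal L$.*

*Proof:* Let $x\in C$ and $y\notin C$. We have $\mathcal K(x,x)=2\ge\mathcal K(x,y)+\gamma$. If $|C|\ge2$, Property 1 applies to $A=C\setminus x$ and $A'=\{y\}$, because $|A|+|A'|=|C|\ge sn$. It gives $\mathcal K(C\setminus x,x)>\mathcal K(C\setminus x,y)+\gamma$. Taking the weighted average of these inequalities, we get
$$\mathcal K(C,x)\ge\mathcal K(C,y)+\gamma .$$
So some interval of length $\gamma$ in $[-1,2]$ separates the values of $\mathcal K(C,\cdot)$ on $C$ from its values off $C$. In a given round, $\theta$ falls in the middle third of this interval with probability $\gamma/9$. In that case
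$$\mathcal K(C,z)\ge\theta+\gamma/3\quad(z\in C),\qquad \mathcal K(C,z)\le\theta-\gamma/3\quad(z\notin C).\tag{1}$$
Independently, all of $R$ lies in $C$ with probability at least $\alpha^m$.

Fix such a $\theta$ and condition on $R$ lying in $C$, so that its points are independent and uniform in $C$. Let $D=\Gamma_\theta(R)$. By (1) and Hoeffding's inequality, each point of $S$ lies in $D\triangle C$ with probability at most $e^{-2m\gamma^2/81}\le\alpha\gamma/18$. Thus $\mathbf E|D\triangle C|\le\gamma|C|/18$. By Markov's inequality, $|D\triangle C|<\gamma|C|/9$ with probability at least $1/2$.

When this happens, the uniform distributions on $D$ and $C$ have total variation distance at most $|D\triangle C|/|C|<\gamma/9$. Since $\mathcal K$ takes values in an interval of length $3$, we get $|\mathcal K(D,z)-\mathcal K(C,z)|<\gamma/3$ for *every* $z\in S$. By (1), $\Gamma_\theta(D)=C$.

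Each round therefore produces $C$ with probability at least $\gamma\alpha^m/18$, and all $N$ rounds miss it with probability at most $\delta/k$. A union bound over the clusters completes the proof. ■

**Lemma 3.3** *If a big set $D$ crosses a target cluster $C$, then*
$$\mathcal K(C\cap D,\,C\setminus D)>\mathcal K(C\cap D,\,D\setminus C).$$

*Proof:* Let $A=C\cap D$, $B=D\setminus C$ and $\mu=\mathcal K(A,C\setminus A)$. Split $B$ into its nonempty intersections with the other target clusters. Call such a piece $A'$ *short* if $|A|+|A'|<sn$. A piece that is not short has $\mathcal K(A,A')<\mu-\gamma$ by Property 1. A short piece has $\mathcal K(A,A')\le1\le\mu+2$.

Let $p$ be the fraction of $B$ lying in short pieces. If $p>0$, then $A$ and the short pieces together have fewer than $ksn$ points, so
$$p\le\frac{|A|+p|B|}{|A|+|B|}\le\frac{ksn}{\alpha n}\le\frac\gamma4 .$$
Hence $p\le\gamma/4$ in all cases. Averaging over the pieces,
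$$\mathcal K(A,B)\le\mu-(1-p)\gamma+2p\le\mu-\tfrac34\gamma+\tfrac12\gamma<\mu .\qquad■$$

**Note:** If Step 3 is skipped, the tree may be larger, but with probability $1-\delta$ every big target cluster is itself a node. In particular, if all target clusters are big, the target is exactly a pruning.

## 4 Inductive Setting

To run average linkage on a sample from a large instance space, BBV need the sample to inherit stability. This is their Theorem 7.3, from which they deduce their Theorem 7.2, and we leave that deduction unchanged. Below, $V$ plays the role of one target cluster. It is finite, as in their proof.

We use two standard inequalities.

**Contraction** [Ledoux and Talagrand, 1991; for this form see Shalev-Shwartz and Ben-David, 2014, Lemma 26.9]. If $F\subset\mathbb R^r$ is finite, $\phi:\mathbb R\to\mathbb R$ is 1-Lipschitz, and the $\sigma_i$ are independent uniform signs, then
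$$\mathbf E\max_{f\in F}\sum_i\sigma_i\phi(f_i)\le\mathbf E\max_{f\in F}\sum_i\sigma_if_i.$$

**Bounded differences.** Let $T$ be a uniform $m$-subset of a finite set. If exchanging one element of $T$ changes $h(T)$ by at most $L$, then $\Pr[h(T)\ge\mathbf Eh(T)+t]\le e^{-t^2/(2mL^2)}$. This is Azuma's inequality for the martingale that exposes $T$ one element at a time [McDiarmid, 1989].

**Theorem 4.1** *There is an absolute constant $c$ with the following property. Let $\gamma\in(0,2]$, $\delta\in(0,1)$ and $x\notin V$. Suppose that $\mathcal K(A,V\setminus A)\ge\mathcal K(A,x)+\gamma$ for all nonempty $A\subsetneq V$. Let $T$ be a uniform $m$-subset of $V$, where $m\ge c\gamma^{-4}\ln(2/\delta)$. Then, with probability at least $1-\delta$, every nonempty $A\subsetneq T$ satisfies*
$$\mathcal K(A,T\setminus A)\ge\mathcal K(A,x)+\gamma/2 .$$

*Proof:* For distinct $u,v\in V$ define
$$w(u,v)=\tfrac14\big(\mathcal K(u,x)+\gamma-\mathcal K(u,v)\big)\in[-1,1],$$
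and let $w(u,u)=0$. Write $w(A,B)$ for the *sum* of $w$ over $A\times B$, and let
$$M(T)=\max_{A\subseteq T}w(A,T\setminus A).$$
The hypothesis says that $M(V)=0$. With $\eta=\gamma/8$, we must show that $w(A,B)\le\eta|A||B|$ for every partition $(A,B)$ of $T$.

We first claim that, with probability at least $1-\delta$,
$$M(T)\le\eta^2m^2/8,\qquad\text{and}\qquad w(u,T),\ w(T,u)\le\eta m/4\quad\text{for all }u\in T.\tag{2}$$
By Lemma 4.2 below, $\mathbf EM(T)\le\eta^2m^2/16$ when $c$ is large. An exchange changes $M(T)$ by at most $2m$, so the first bound fails with probability $e^{-\Omega(\eta^4m)}$. Given that the $i$th sampled point is $u$, the others form a uniform $(m-1)$-subset of $V\setminus u$. Since $w(u,V\setminus u)$ and $w(V\setminus u,u)$ are at most $M(V)=0$, both $w(u,T)$ and $w(T,u)$ have nonpositive conditional mean. An exchange changes each by at most $2$. So the remaining $2m$ bounds each fail with probability $e^{-\Omega(\eta^2m)}$. For large $c$, the failure probabilities sum to at most $\delta$.

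Assume (2), and let $b=\min(|A|,|B|)$. Since $|A||B|\ge bm/2$, it suffices to show that $w(A,B)\le\eta bm/2$. If $b\ge\eta m/4$, this follows from the bound on $M(T)$. Otherwise, write $w(A,B)$ as $w(A,T)-w(A,A)$ or as $w(T,B)-w(B,B)$, according to whether $A$ or $B$ is smaller. This gives $w(A,B)\le b\eta m/4+b^2\le\eta bm/2$. ■

**Lemma 4.2** *Let $w:V\times V\to[-1,1]$ satisfy $M(V)=0$. Let $M_j$ be the mean of $M(T)$ over uniform $j$-subsets $T$ of $V$. Then $M_m=O(m^{3/2})$ for $1\le m\le|V|$.*

*Proof:* Let $u_1,\dots,u_n$ be a uniformly random ordering of $V$, where now $n=|V|$. Fix $1\le j<n$ and let $T=\{u_1,\dots,u_j\}$. Choose a partition $(A,B)$ attaining $M(T)$, as a function of the set $T$ alone. For $P,Q\subseteq V$ put
$$g_{P,Q}(u)=\max\{w(u,Q),\,w(P,u)\}.$$
Placing $u_{j+1}$ on its better side increases the cut by $g_{A,B}(u_{j+1})$. Also,
$$\sum_{u\in T}g_{A,B}(u)\ge\sum_{u\in A}w(u,B)+\sum_{u\in B}w(A,u)=2M(T).$$
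Taking expectations gives
$$M_{j+1}\ge\Big(1+\frac2j\Big)M_j-\Delta_j,\qquad\text{where }\ \Delta_j=\mathbf E\big[g_{A,B}(u_1)-g_{A,B}(u_{j+1})\big].\tag{3}$$

To bound $\Delta_j$, let $r=\min(j,n-j)$ and $U=\{u_1,\dots,u_{j+r}\}$. By symmetry inside $T$ and outside $T$,
$$r\Delta_j\le\mathbf E\max_{P,Q\subseteq U}\sum_{i=1}^r\big(g_{P,Q}(u_i)-g_{P,Q}(u_{j+i})\big).$$
Swapping $u_i$ with $u_{j+i}$ preserves both $U$ and the distribution of the ordering. We may therefore multiply the $i$th term by an independent uniform sign $\sigma_i$. Splitting the maximum into two identically distributed parts yields
$$r\Delta_j\le2\,\mathbf E\max_{P,Q\subseteq U}\sum_{i=1}^r\sigma_i\,g_{P,Q}(u_i).\tag{4}$$
Now fix the ordering. By Cauchy–Schwarz,
$$\mathbf E_\sigma\max_{P\subseteq U}\sum_i\sigma_iw(P,u_i)\le\sum_{v\in U}\mathbf E_\sigma\Big|\sum_i\sigma_iw(v,u_i)\Big|\le2j\sqrt r.$$
The same bound holds with $-w(P,u_i)$ or $w(u_i,Q)$ in place of $w(P,u_i)$. Since
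$$g_{P,Q}(u)=w(P,u)+\max\{0,\ w(u,Q)-w(P,u)\},$$
contraction bounds the expectation in (4) by three such terms. Thus $\Delta_j\le12j/\sqrt r$.

Dividing (3) by $(j+1)(j+2)$, we obtain
$$\frac{M_j}{j(j+1)}\le\frac{M_{j+1}}{(j+1)(j+2)}+\frac{12}{j\sqrt{\min(j,n-j)}}.$$
Sum over $m\le j<n$, treating $j\le n/2$ and $j>n/2$ separately. Since $M_n=0$,
$$\frac{M_m}{m(m+1)}\le12\sum_{j\ge m}j^{-3/2}+\frac{24}n\sum_{1\le i\le n/2}i^{-1/2}=O(m^{-1/2}).\qquad■$$

## 5 Conclusions and Discussion

The proof of the main theorem uses stability twice. Applied to a cluster minus one point, it lets us list the cluster exactly. Applied to the intersection with a competing set, it shows that the cluster is never eliminated. The second step does not depend on how the list was made, so any faster way of listing the big clusters gives a faster algorithm.

### 5.1 Open questions

BBV ask whether the running time under Property 1 can be made polynomial in $k$ and $1/\gamma$. Appendix A achieves this when $s$ is at most a small constant times $\epsilon\gamma^2/k^2$. Up to constants, this covers their range of $s$ when $\gamma\ge\epsilon$. We do not know the answer in their full range when $\gamma$ is much smaller than $\epsilon$. We also do not know whether the exponent $4$ in Theorem 4.1 is optimal.

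## References

[Alon *et al.*, 2003] N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski. Random sampling and approximation of MAX-CSPs. *Journal of Computer and System Sciences*, 67(2):212–243, 2003.

[Balcan *et al.*, 2008] M.-F. Balcan, A. Blum, and S. Vempala. A discriminative framework for clustering via similarity functions. In *STOC*, 2008. Full version (BBV): *Clustering via Similarity Functions: Theoretical Foundations and Algorithms*.

[Balcan *et al.*, 2013] M.-F. Balcan, C. Borgs, M. Braverman, J. Chayes, and S.-H. Teng. Finding endogenously formed communities. In *SODA*, 2013. arXiv:1201.4899.

[Balcan *et al.*, 2014] M.-F. Balcan, Y. Liang, and P. Gupta. Robust hierarchical clustering. *Journal of Machine Learning Research*, 15:4011–4051, 2014.

[Bei and Wu, 2026] X. Bei and W. Wu. The optimizer's windfall: bounding hindsight gain under random restrictions. arXiv:2611.03468, 2026.

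[Bender and Krauthgamer, 2026] I. Bender and R. Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205, 2026.

[Bryant and Berry, 2001] D. Bryant and V. Berry. A structured family of clustering and tree construction methods. *Advances in Applied Mathematics*, 27(4):705–732, 2001.

[Frieze and Kannan, 1999] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19(2):175–220, 1999.

[He, 2026] S. He. Testing MAX-CUT in the adjacency matrix model: tight non-adaptive bounds and a cubic adaptive lower bound. arXiv:2611.00682, 2026.

[Hoeffding, 1963] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[Ledoux and Talagrand, 1991] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[Mathieu and Schudy, 2008] C. Mathieu and W. Schudy. Yet another algorithm for dense max cut: go greedy. In *SODA*, 2008.

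[McDiarmid, 1989] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188, 1989.

[Shalev-Shwartz and Ben-David, 2014] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

## A A Polynomial-Time Variant

This appendix is not needed for the proofs above. We keep the conventions of Section 3 and replace sampling by a vote among nearest neighbors, in the spirit of [Balcan *et al.*, 2014].

**Theorem A.1** *If Property 1 holds with $s\le\epsilon\gamma^2/(800k^2)$, then a tree with the size and error bounds of Theorem 3.1 can be found deterministically in time polynomial in $n$.*

*Proof:* It suffices to replace Step 1 by a procedure that lists only big sets and includes every big target cluster. Let $B_t(z)$ consist of the $t$ points $y$ with the largest $\mathcal K(z,y)$, with ties broken arbitrarily. Let $\beta=ksn$. For each $x\in S$ and $t\le n$, let every $z\in B_t(x)$ cast one vote for each point of $B_t(z)$. The points with more than $2\beta$ votes form a *seed*. All singletons are also seeds. Grow each nonempty seed $A$ by repeatedly adding a point $y\notin A$ that maximizes $\mathcal K(A,y)$, and list every big set encountered. This gives $O(n^3)$ sets.

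Fix a big target cluster $C$. If $A\subsetneq C$ is nonempty and $|A|\ge sn$, Property 1 forces the next point added to lie in $C$. So it suffices to find a nonempty seed inside $C$ with at least $sn$ points. If $sn\le1$, a singleton will do. Assume $sn>1$, and note that $\beta\le\gamma^2|C|/800$.

Say that $z\in C$ *likes* $y$ if $\mathcal K(z,y)\ge\mathcal K(z,C)-\gamma/2$. We need three facts.

1. Each $z\in C$ likes at least a $\gamma/7$ fraction of $C$. Indeed, the deviations of $\mathcal K(z,\cdot)$ from its mean on $C$ average to zero and are at most $3$. So the liked fraction $q$ satisfies $(1-q)\gamma/2\le3q$.
2. Each $z\in C$ likes fewer than $sn$ points of any other cluster. This follows from Property 1 with $A=\{z\}$, since $\mathcal K(z,C)\ge\mathcal K(z,C\setminus z)$.
3. Each $y\notin C$ is liked by fewer than $sn$ points of $C$. Otherwise, a set $A$ of $\lceil sn\rceil\le2sn$ such points would violate Property 1, because
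$$\mathcal K(A,y)\ge\mathcal K(A,C)-\frac\gamma2\ge\mathcal K(A,C\setminus A)-\frac{3|A|}{|C|}-\frac\gamma2\ge\mathcal K(A,C\setminus A)-\gamma.$$

Take $t=\lceil\gamma|C|/7\rceil$ and any $x\in C$. By facts 1 and 2, each $z\in C$ likes all of $B_t(z)$, and $|B_t(z)\setminus C|\le\beta\le t/2$. A point outside $C$ gets at most $\beta$ votes from voters outside $C$ and, by fact 3, at most $sn\le\beta$ votes from voters in $C$. So the seed lies inside $C$.

The points of $C$ receive at least $(t-\beta)^2\ge t^2/4$ votes in total. Those outside the seed account for at most $2\beta|C|\le t^2/8$ of these votes. No point receives more than $t$ votes, so the seed has at least $t/8\ge sn$ points. ■
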